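\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\renewcommand{\phi}{\varphi}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\Until}{\mathbin{\mathrm{U}}}
\newcommand{\Release}{\mathbin{\mathrm{R}}}
\newcommand{\Rnn}{\mathbb{R}_{\geq 0}}
\newcommand{\Obs}{\mathbb{O}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\chop}[1]{[#1]_\tau}
\newtheorem{asm}{Assumption}

\begin{document}

\title{A Short Proof of a Corrected Soundness Theorem for
$\mathit{AP}$-observation Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Soundness Proof for $\mathit{AP}$-observation Automata}
\institute{}
\maketitle

\begin{abstract}
An automaton that checks a continuous-time signal against a Linear Temporal
Logic (LTL) formula sees only a summary of each sampling interval. For the
$\mathit{AP}$-observation automata of Pruekprasert and Eberhart, the soundness
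theorem asserts that acceptance of these summaries implies satisfaction. We keep
their standing assumption that each interval contains at most one change of one
proposition, and prove soundness by a direct induction on intervals around the
sampling instants. For their automaton as it stands, the proof covers all
formulas in which no Until or Release has a proposition occurring with opposite
signs in its two operands. This includes the negation-free formulas, which are
those treated by the original proof. For arbitrary formulas, the original
statement is false. After one entry of the Until table and its dual are
corrected, the same proof covers all formulas on left-continuous signals, and
hence on all signals for which the original summaries are defined.

\keywords{Linear temporal logic \and Automata \and Continuous-time signals
\and Verification}
\end{abstract}

\section{Introduction}

Linear Temporal Logic (LTL)~\cite{pnueli} is a standard language for
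requirements on the behavior of systems. In discrete time, its formulas can be
checked by translating them to B\"uchi automata~\cite{vw}. To use such automata
on a physical system, one must also relate a continuous-time trajectory to the
word that the automaton reads.

One way is to define satisfaction by a trajectory through its discrete
traces~\cite{wtl}. Another is to shrink the regions of the propositions by a
margin that absorbs the motion between samples~\cite{liu}. One can also use
automata that read dense time directly~\cite{mnp,cristau}.

Pruekprasert and Eberhart~\cite{pe} cut time into slices of length $\tau$, and
describe each atomic proposition (AP) on each slice by one of four
\emph{observations}. From a formula $\phi$ they build an automaton $\Aut_\phi$
over these observations. Their main theorem~\cite[Theorem~2]{pe} says that a
signal satisfies $\phi$ if $\Aut_\phi$ accepts its observations. Their proof, the
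only one we know of, first validates the transition rules against the semantics.
It then constructs an accepting run explicitly, proves it unique by nested case
distinctions, and identifies it with the observations of all
subformulas~\cite[Appendices~A.2--A.4]{pe}.

\subsubsection{Contribution.}
We give a proof that neither constructs a run nor compares two runs. We regroup
time into \emph{cells}, one around each sampling instant, on which the signal is
constant. An observation is then a pair of bits for two adjacent cells, and one
induction shows that the bits of any accepting run are the truth values on the
cells. No result of~\cite{pe}, or of any other paper, is used.

The induction also shows that the statement needs a correction. The syntax
of~\cite{pe} includes negation, but its proof has no case for it, and the theorem
fails for $(\neg p)\Until p$. Assuming, as in~\cite{pe}, at most one change of one
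proposition per slice, we prove soundness in three cases.
\begin{itemize}
\item For the unchanged automaton, when no Until or Release has a proposition
  with opposite signs in its two operands. This covers every negation-free
  formula, and so everything that the original proof treats.
\item For all formulas on left-continuous signals, once one table entry and its
  dual are corrected. The observations of~\cite{pe} are defined only for such
  signals.
\item For all formulas and the unchanged automaton on right-continuous signals,
  with observations read from the ends of the slices.
\end{itemize}

Several ingredients are classical. Induction on subformulas along an accepting run
is the usual correctness argument for the Vardi--Wolper translation~\cite{vw}.
Partitions of time on which all subformulas are constant appear in Alur, Feder
and Henzinger~\cite{afh}. Furia and Rossi~\cite[Lemma~22]{fr} show that, on slowly
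varying signals, LTL formulas change value only where the signal does. Closest to
our argument is Tonetta's reduction of dense to discrete time, which uses
singular and open intervals and rewrites the formula~\cite[Section~4.2]{tonetta}.
The behavior of $(\neg p)\Until p$ on left-open intervals is also known:
see~\cite[Section~3.1]{tonetta}, where the issue is credited to Bouajjani and
Lakhnech and to Raskin and Schobbens. What we add is the direct reading of runs
of $\Aut_\phi$ on cells, the correction, and the sign condition under which no
correction is needed.

\subsubsection{Outline.}
Section~\ref{sec:ltl} recalls the logic, and Section~\ref{sec:cells} defines
observations and cells. Section~\ref{sec:automata} contains the automata, the
theorem and its whole proof. Section~\ref{sec:verification} applies it to
verification. Section~\ref{sec:examples} gives the counterexamples.
Appendix~\ref{app} proves a converse that soundness does not need.

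\subsubsection{Notations.}
Truth values are $0$ and $1$, and $2=\{0,1\}$. The indices $j,k$ range over the
nonnegative integers. We fix a finite set $\AP$ of propositions and a real
$\tau>0$.

\section{Signals and LTL Specifications}\label{sec:ltl}

A \emph{signal} is a function $\varsigma\colon\Rnn\to 2^{\AP}$. Left- and
right-continuity refer to the discrete topology on $2^{\AP}$. \emph{Formulas} are
built from $\top$, $\bot$ and $p\in\AP$ with $\neg$, $\land$, $\lor$, $\Until$
(Until) and $\Release$ (Release). We have $\varsigma,t\vDash p$ iff
$\varsigma(t)(p)=1$, and constants and Boolean connectives have their usual
meaning. Further,
\[
\varsigma,t\vDash\psi_1\Until\psi_2
\quad\text{iff}\quad
\exists t'\geq t.\ \bigl(\varsigma,t'\vDash\psi_2\ \text{ and }\
\forall t''\in[t,t').\ \varsigma,t''\vDash\psi_1\bigr).
\]
We call such a $t'$ a \emph{witness} for $t$. The formula $\psi_1\Release\psi_2$
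has the meaning of $\neg(\neg\psi_1\Until\neg\psi_2)$. We write
$\Diamond\psi=\top\Until\psi$ and $\Box\psi=\bot\Release\psi$.

An occurrence of a proposition in a formula is \emph{positive} or \emph{negative}
according as it lies under an even or odd number of negations. A formula is
\emph{conflict-free} if it has no subformula $\psi_1\Until\psi_2$ or
$\psi_1\Release\psi_2$ in which some proposition occurs positively in one operand
and negatively in the other. Negation-free formulas are conflict-free, including
all those in the experiments of~\cite{pe}. So are all formulas whose only
temporal operators are $\Diamond$ and $\Box$.

\section{Time Abstraction}\label{sec:cells}

\subsection{Signal Chopping}

The $k$th \emph{slice} is the interval $[k\tau,(k+1)\tau]$.

\begin{asm}\label{asm}
On each slice, every function $t\mapsto\varsigma(t)(p)$ is monotone, and at most
one of them is not constant.
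\end{asm}

This follows from the standing Assumption~1 of~\cite{pe}. Its first part says that
a proposition with equal values at two instants at most $\tau$ apart is constant
between them, which gives monotonicity. Its second part says that at most one
proposition differs between instants $t$ and $t+\tau$.

We write the four \emph{observations} as pairs of bits,
\[
A=11,\qquad Z=10,\qquad E=01,\qquad N=00,
\]
and let $\neg,\land,\lor$ act bitwise on $\Obs=\{A,Z,E,N\}$. The \emph{chopping} of
$\varsigma$ is the word $\chop{\varsigma}$ over $\Obs^{\AP}$ in which
$\chop{\varsigma}(k)(p)$ consists of the values of $p$ at $k\tau$ and at
$(k+1)\tau$. The chopping of~\cite{pe} is defined only if each proposition keeps
its old value at the instant where it switches, which makes $\varsigma$
left-continuous. Whenever it is defined, it equals ours.

\subsection{Cells}

Under Assumption~\ref{asm}, each slice can be cut into two disjoint nonempty
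intervals, an initial and a final one, on each of which $\varsigma$ is constant.
Let $I_0$ be the initial part of slice $0$. For $k\geq1$, let $I_k$ be the union of
the final part of slice $k-1$ and the initial part of slice $k$, which share the
point $k\tau$. These are the \emph{cells}. Thus
\begin{equation}\label{eq:cells}
I_0<I_1<\cdots\ \text{partition }\Rnn,\qquad k\tau\in I_k,\qquad
\varsigma\text{ is constant on }I_k.
\end{equation}
If $\varsigma$ is left-continuous, we cut so that no $I_{k+1}$ has a least
element. If it is right-continuous, we cut so that every $I_{k+1}$ has one. On a
slice where $\varsigma$ changes, the one-sided continuity forces this. On any
other slice, the cut is ours to choose.

\section{$\mathit{AP}$-observation Automata}\label{sec:automata}

\subsection{The Translation}

\begin{figure}[t]
\[
\begin{array}{c|cccc}
\nu(\psi_1)\ \backslash\ \nu(\psi_2)
  & \quad A\quad & \quad Z\quad & \quad E\quad & \quad N\quad\\ \hline
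A & A & A,Z & A     & A,N\\
Z & A & Z   & \star & N\\
E & A & A,Z & E     & E,N\\
N & A & Z   & E     & N
\end{array}
\]
\caption{Allowed values of $\nu(\psi_1\Until\psi_2)$. The automaton $\Aut_\phi$
of~\cite{pe} has $\star=A$. The corrected automaton $\Aut'_\phi$ has $\star=E$.}
\label{fig:table}
\end{figure}

Fix a formula $\phi$. A \emph{valuation} $\nu$ assigns an observation to each
proposition and each subformula of $\phi$. It is \emph{consistent} if
\begin{itemize}
\item $\nu(\top)=A$, $\nu(\bot)=N$, and $\nu$ commutes with $\neg$, $\land$ and
  $\lor$;
\item $\nu(\psi_1\Until\psi_2)$ appears in Fig.~\ref{fig:table} at position
  $(\nu(\psi_1),\nu(\psi_2))$;
\item $\neg\nu(\psi_1\Release\psi_2)$ appears there at position
  $(\neg\nu(\psi_1),\neg\nu(\psi_2))$.
\end{itemize}
We say that $\nu$ \emph{uses $\star$} if one of the positions in the last two rules
is $(Z,E)$. With $\star=A$, the rules for $\land,\lor,\Until,\Release$ are exactly
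those of~\cite[Fig.~3]{pe}. That paper does not spell out the rules for constants
and negation, so we have supplied the evident ones.

The states of $\Aut_\phi$ are the consistent valuations and an initial state
$q_0$. It is convenient to describe the automaton by its runs. A \emph{labeling}
of a word $w$ over $\Obs^{\AP}$ is a sequence $\nu_0\nu_1\ldots$ of consistent
valuations such that
\begin{description}
\item[(L1)] $\nu_k(p)=w(k)(p)$ for all $k$ and all $p\in\AP$;
\item[(L2)] the last bit of $\nu_k(\psi)$ is the first bit of $\nu_{k+1}(\psi)$,
  for all $k$ and all subformulas $\psi$;
\item[(L3)] for each subformula $\psi=\psi_1\Until\psi_2$, infinitely many $k$ have
  $(\nu_k(\psi_2),\nu_k(\psi))\neq(N,A)$, and for each subformula
  $\psi=\psi_1\Release\psi_2$, infinitely many $k$ have
  $(\nu_k(\psi_2),\nu_k(\psi))\neq(A,N)$.
\end{description}
Here (L1) and (L2) are the transition rules of~\cite{pe}, and (L3) is its
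generalized B\"uchi condition. The accepting runs of $\Aut_\phi$ on $w$ are the
sequences $q_0\nu_0\nu_1\ldots$ where $\nu_0\nu_1\ldots$ is a labeling of $w$ and
$\nu_0(\phi)$ starts with $1$. The automaton $\Aut'_\phi$ is defined in the same
way with $\star=E$.

\subsection{Soundness}

\begin{theorem}\label{thm}
Let $\phi$ be a formula and $\varsigma$ a signal satisfying
Assumption~\ref{asm}. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\Aut=\Aut_\phi$ and $\phi$ is conflict-free;
\item[(b)] $\Aut=\Aut'_\phi$ and $\varsigma$ is left-continuous;
\item[(c)] $\Aut=\Aut_\phi$ and $\varsigma$ is right-continuous.
\end{enumerate}
If $\Aut$ accepts $\chop{\varsigma}$, then $\varsigma,0\vDash\phi$.
\end{theorem}

The first lemma below is the main argument. The second is needed only for~(a).

\begin{lemma}\label{lem:truth}
Let $\varsigma$ have cells as in~\eqref{eq:cells}, and let $\nu_0\nu_1\ldots$ be a
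labeling of $\chop{\varsigma}$, with $\star\in\{A,E\}$. Suppose that
\begin{equation}\label{eq:star}
\text{whenever $\nu_k$ uses $\star$:}\quad
\star=A\iff I_{k+1}\text{ has a least element.}
\end{equation}
Then, for all subformulas $\psi$, all $k$ and all $t\in I_k$,
\[
\varsigma,t\vDash\psi\iff\nu_k(\psi)\text{ starts with }1 .
\]
\end{lemma}

\begin{proof}
We use induction on $\psi$. Propositions are settled by~\eqref{eq:cells} and (L1),
and constants and Boolean connectives by consistency. Complementing a Release
formula and its operands, along with their observations, turns its semantics, its
consistency rule and (L3) into those of an Until formula, and preserves (L2)
and~\eqref{eq:star}. So it remains to treat $\psi=\psi_1\Until\psi_2$.

Put $r_k=(\nu_k(\psi_1),\nu_k(\psi_2))$. By induction and (L2), the first bits in
$r_k$ are the truth values of $\psi_1,\psi_2$ throughout $I_k$, and the last bits
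are their truth values throughout $I_{k+1}$. If $r_k\neq(A,N)$, these two cells
decide $\psi$ at $t\in I_k$, in agreement with Fig.~\ref{fig:table}:
\begin{itemize}
\item If $\nu_k(\psi_2)\in\{A,Z\}$, then $t$ is its own witness. All entries in
  these two columns start with $1$.
\item If $r_k\in\{E,N\}^2$, both operands fail at $t$, so there is no witness.
  All entries in this block start with $0$.
\item If $r_k=(A,E)$, every point of $I_{k+1}$ is a witness. The entry is $A$.
\item If $r_k=(Z,N)$, then $\psi_2$ fails on $I_k\cup I_{k+1}$ and $\psi_1$ fails on
  $I_{k+1}$, so there is no witness. The entry is $N$.
\item If $r_k=(Z,E)$, a witness must lie after $I_k$ and cannot be preceded by a
  point of $I_{k+1}$. The only candidate is the least element of $I_{k+1}$, and it
  is a witness if it exists. By~\eqref{eq:star}, it exists iff $\star$ starts
  with $1$.
\end{itemize}

Now let $r_k=(A,N)$. Then $\psi_1\land\neg\psi_2$ holds throughout
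$I_k\cup I_{k+1}$, so all points of this interval have the same witnesses. Also
$\nu_k(\psi)\in\{A,N\}$, so $\nu_k(\psi)$ and $\nu_{k+1}(\psi)$ start with the same
bit by (L2). Hence the claim for $k$ follows from the claim for $k+1$, and we are
done if $r_j\neq(A,N)$ for some $j>k$. Otherwise $\psi_2$ fails from $I_k$ onward,
so $\psi$ fails at $t$. In that case the sequence $(\nu_j(\psi))_{j\geq k}$ is
constantly $A$ or constantly $N$, and (L3) excludes $A$. \qed
\end{proof}

The next lemma is a signed version of an invariant from~\cite[Appendix~A.3]{pe},
which traces a value $Z$ or $E$ back to a proposition.

\begin{lemma}\label{lem:sign}
Let $\phi$ be conflict-free, and let $\nu$ be a consistent valuation that maps at
most one proposition into $\{Z,E\}$. Then $\nu$ does not use $\star$.
\end{lemma}

\begin{proof}
A binary connective takes a value in $\{Z,E\}$ only if one of its operands has
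that same value. This is clear for $\land$ and $\lor$, visible in
Fig.~\ref{fig:table} for $\Until$, and follows by duality for $\Release$. Negation
exchanges $Z$ and $E$, and constants take neither value. Descending from any
$\psi$ with $\nu(\psi)\in\{Z,E\}$, we therefore reach an occurrence of the unique
$p$ with $\nu(p)\in\{Z,E\}$, and this occurrence is positive in $\psi$ iff
$\nu(p)=\nu(\psi)$. If $\nu$ used $\star$, the operands of some Until or Release
would have the two values $Z$ and $E$. They would then contain $p$ with opposite
signs, which is excluded. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm}]
Take the cells of Section~\ref{sec:cells} and an accepting run
$q_0\nu_0\nu_1\ldots$ Condition~\eqref{eq:star} is vacuous in case~(a), by
Assumption~\ref{asm} and Lemma~\ref{lem:sign}. It holds in cases~(b) and~(c) by the
choice of cells. Since $0\in I_0$ and $\nu_0(\phi)$ starts with $1$,
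Lemma~\ref{lem:truth} gives $\varsigma,0\vDash\phi$. \qed
\end{proof}

The correction does not obtain soundness by rejecting good signals, as the
following converse shows. We prove it in Appendix~\ref{app}.

\begin{proposition}\label{prop}
Under Assumption~\ref{asm} and in each of the cases (a)--(c), if
$\varsigma,0\vDash\phi$, then $\Aut$ accepts $\chop{\varsigma}$.
\end{proposition}

\section{System Verification}\label{sec:verification}

Consider a system whose trajectories $\sigma\colon\Rnn\to X$ start at
$x_{\mathrm{in}}$, and a map $P\colon X\to2^{\AP}$. A \emph{sound symbolic model}
consists of a set $Q$, a map $\gamma\colon X\to Q$ and a relation
$\delta\subseteq Q\times\Obs^{\AP}\times Q$ such that
\begin{equation}\label{eq:model}
\bigl(\gamma(\sigma(k\tau)),\ \chop{P\circ\sigma}(k),\
\gamma(\sigma((k+1)\tau))\bigr)\in\delta
\end{equation}
for all trajectories $\sigma$ and all $k$. The models of~\cite[Section~3.2]{pe}
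are designed to have this property.

Let $\Aut$ be $\Aut_\phi$ or $\Aut'_\phi$, and let $\mathcal{B}$ be a B\"uchi
automaton with the same language. The game of~\cite[Section~5]{pe} starts from
$\gamma(x_{\mathrm{in}})$ and the initial state of $\mathcal{B}$. At position
$(q,b)$, Opponent chooses $(q,o,q')\in\delta$, Player chooses a transition
$(b,o,b')$ of $\mathcal{B}$, and play moves to $(q',b')$. A Player strategy is
\emph{winning} if it always has an answer and every infinite play following it
visits accepting states of $\mathcal{B}$ infinitely often. The last step is as
in~\cite{pe}.

\begin{corollary}
Suppose that, for every trajectory $\sigma$, the signal $P\circ\sigma$ satisfies
Assumption~\ref{asm} and one of the cases (a)--(c) applies. If Player has a
winning strategy on a sound symbolic model, then $P\circ\sigma,0\vDash\phi$ for
every trajectory $\sigma$.
\end{corollary}

\begin{proof}
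Given $\sigma$, let Opponent play the transitions~\eqref{eq:model} in order.
Player's answers form an accepting run of $\mathcal{B}$ on $\chop{P\circ\sigma}$,
and Theorem~\ref{thm} applies. \qed
\end{proof}

\section{Illustrative Examples}\label{sec:examples}

In both examples, $\tau=1$. The first shows that \cite[Theorem~2]{pe} is false
for arbitrary formulas, even under that paper's assumptions.

\begin{example}
Let $\AP=\{p\}$, let $p$ hold exactly on $(\frac12,\infty)$, and let
$\phi=(\neg p)\Until p$. This signal satisfies Assumption~1 of~\cite{pe}, and its
chopping in the sense of~\cite{pe} is $EA^\omega$. The values
\[
p\mapsto EA^\omega,\qquad \neg p\mapsto ZN^\omega,\qquad \phi\mapsto A^\omega
\]
form an accepting run of $\Aut_\phi$. Yet $\phi$ fails at time $0$: a witness $t'$
must exceed $\frac12$, and then $\neg p$ fails on $(\frac12,t')$. The true
observation of $\phi$ on the first slice is $E$, which is the value that
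$\Aut'_\phi$ requires.

If $p$ holds on $[\frac12,\infty)$ instead, the values at the sampling instants are
the same, but $\phi$ holds at time $0$. So no single automaton reading these values
is both sound and complete for $\phi$ on left- and right-continuous signals.
\end{example}

The second shows why Assumption~\ref{asm} must be read as a hypothesis
of~\cite[Theorem~2]{pe}, although that statement does not repeat it.

\begin{example}
Let $p$ hold exactly on $[0,\frac13]$ and $q$ exactly on $(\frac23,\infty)$. Their
choppings are $ZN^\omega$ and $EA^\omega$. Assigning $A^\omega$ to $p\lor q$ and to
$\phi=\Box(p\lor q)$ gives an accepting run of both automata. But $p\lor q$ fails
at time $\frac12$.
\end{example}

\section{Conclusions}

When each slice contains at most one change of one proposition, an observation
records truth values on two adjacent cells. Soundness then comes down to one
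induction, in which a single table entry depends on the endpoints of the cells.
Conflict-free formulas never use that entry. For other formulas, it should be $E$
on left-continuous signals and $A$ on right-continuous ones. An exact treatment
of all formulas on signals that mix both kinds of switch would need observations
that also record the kind.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop}}

It suffices to show that $\chop{\varsigma}$ has a labeling. Indeed,
\eqref{eq:star} then holds as in the proof of Theorem~\ref{thm}, so
$\nu_0(\phi)$ starts with $1$ by Lemma~\ref{lem:truth}.

We define the sequence $(\nu_k(\psi))_k$ by induction on $\psi$. For propositions,
constants and Boolean connectives, it is forced and satisfies (L2). By duality,
only $\psi=\psi_1\Until\psi_2$ remains. Let
$r_k=(\nu_k(\psi_1),\nu_k(\psi_2))$. If $r_k\neq(A,N)$, all values at position
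$r_k$ of Fig.~\ref{fig:table} have the same first bit, which we call $u_k$. If
$r_k=(A,N)$, let $u_k=u_j$ for the least $j>k$ with $r_j\neq(A,N)$, and let
$u_k=0$ if there is no such $j$. Let $\nu_k(\psi)$ be the pair of bits
$u_ku_{k+1}$, so that (L2) holds.

We check consistency. If $r_k=(A,N)$, then $u_k=u_{k+1}$, as required. Otherwise
the first bit is right by definition, and there are three cases for the last bit.
\begin{itemize}
\item If $\nu_k(\psi_2)\in\{A,E\}$, the table requires $1$. By (L2),
  $\nu_{k+1}(\psi_2)\in\{A,Z\}$, so $u_{k+1}=1$.
\item If $r_k\in\{Z,N\}^2$, the table requires $0$. By (L2),
  $r_{k+1}\in\{E,N\}^2$, so $u_{k+1}=0$.
\item If $r_k$ is $(A,Z)$, $(E,Z)$ or $(E,N)$, the table allows both bits.
\end{itemize}
Finally, suppose that (L3) fails, so that $\nu_k(\psi_2)=N$ and $\nu_k(\psi)=A$ for
all large $k$. In column $N$, the value $A$ appears only in row $A$. Hence
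$r_k=(A,N)$, and so $u_k=0$, for all large $k$. This contradicts
$\nu_k(\psi)=A$. \qed

\end{document}
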